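# Near-minimax estimation of correlated normal scale mixture densities from ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an elliptic law with the consistency property, that is, a normal scale mixture, whose coordinates are observed only after unknown increasing transformations. The dimension $p\ge2$ is fixed. Suppose that the correlation matrix is nonsingular and is not the identity, that the mixing variance has upper tail $O(x^{-\alpha})$, and that its reciprocal has upper tail $O(x^{-1})$. We show that, up to logarithmic factors, the minimax Hellinger rate for the latent density is $n^{-\alpha/(2\alpha+1)}$. The tail index thus takes the place that smoothness occupies in the classical univariate rate. In $L_1$ the rate is $n^{-\min\{1/2,\,2\alpha/(2\alpha+1)\}}$, again up to logarithms, with a transition at Cauchy tails. One rank-based estimator attains both rates without knowledge of $\alpha$. For every $\alpha>0$ it also achieves a nearly parametric rate for the latent density on compact sets excluding the origin, and for the copula density in $L_1$. The estimator solves a nonconvex problem, and no efficient algorithm is claimed.

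## 1 Introduction

Elliptical symmetry reduces a density on $\mathbb R^p$ to a matrix and a function of one variable, the generator. Stute and Werner (1991) and Liebscher (2005) used this reduction to obtain rates that do not deteriorate with dimension. Xu and Samworth (2021) did so under a shape constraint. Battey and Linton (2013) considered elliptic laws with the consistency property of Kano (1994). They estimated the correlation matrix from Kendall's tau and the generator by a finite normal mixture. Their rate, uniform on compact sets excluding the origin, lies between $n^{-1/4}$ and $n^{-3/8}$. It depends on the tail index of the mixing law and involves no smoothness parameter.

An elliptic model forces all margins to share one symmetric shape. The usual remedy is to keep the elliptic copula and leave the margins unrestricted (Fang et al., 2002). The first stage of Battey and Linton survives this change, since Kendall's tau depends only on ranks; Wegkamp and Zhao (2016) analyse it in detail. The second stage does not survive. Fitting the generator requires the latent observations, and recovering these from ranks requires the generator.

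For parametric generators one may use the pseudo-likelihood of Genest et al. (1995). The closest nonparametric work is that of Derumigny and Fermanian (2022). They give sufficient conditions for identification, propose several estimators and examine an iterative one by simulation. We know of no convergence rate for a nonparametric generator with unknown margins.

This paper determines the optimal rates, up to logarithmic factors, for normal scale mixtures in fixed dimension. We assume a nonsingular correlation matrix with at least one nonzero correlation, an upper tail $O(x^{-\alpha})$ for the mixing variance, and an upper tail $O(x^{-1})$ for its reciprocal. The minimax Hellinger rate is then $n^{-\alpha/(2\alpha+1)}$. So the dependence on tails emphasised by Battey and Linton is unavoidable once the margins are unknown. In their local uniform loss, however, ranks alone give a nearly parametric rate for every $\alpha$. The same is true of the copula density in $L_1$. Consequently the density of the observed vector can be estimated essentially as well as its univariate margins.

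Choosing a transformation to achieve symmetry is an old idea (Hinkley, 1975), as is recovering one from derivatives of a conditional distribution (Horowitz, 1996). Our estimator follows the minimum distance principle of Wolfowitz (1957). The main new step is a stability bound for the latent scale which remains valid across ranges where the mixing law has almost no mass. Such ranges determine the rate.

## 2 The model and its properties

Let $Z\sim N(0,\Omega)$, where $\Omega$ is a $p\times p$ correlation matrix and $p\ge2$. Let $\sigma=Q^{-1/2}$ be independent of $Z$, with law $G$ on $(0,\infty)$, and put $Y=\sigma Z$. By Kano (1994), such mixtures are the elliptic laws with the consistency property. We observe $n$ independent copies of
$$X=(\Psi_1(Y_1),\dots,\Psi_p(Y_p)),$$
where the $\Psi_j$ are unknown, continuous and strictly increasing.

Write $P$ and $f=f_{G,\Omega}$ for the law and density of $Y$. Write $F$ and $f_1$ for its common marginal distribution function and density, and put $\bar F=1-F$. The copula of $X$ is the law $\Gamma=\Gamma_{G,\Omega}$ of $(F(Y_1),\dots,F(Y_p))$, with density $\gamma$. A scale factor can be absorbed into the $\Psi_j$, so we normalise $G$ by
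$$F(1)=3/4. \tag{2.1}$$
Fix $\alpha>0$ and $L\ge\max(2,4^\alpha)$.

**Condition 1.** *The smallest eigenvalue of $\Omega$ is at least $1/L$.*

**Condition 2.** *$\max_{j\ne k}|\Omega_{jk}|\ge1/L$.*

**Condition 3.** *$\Pr(1/Q>x)\le Lx^{-\alpha}$ for all $x>0$.*

**Condition 4.** *$\Pr(Q>x)\le L/x$ for all $x>0$.*

**Remark.** Condition 3 is the tail condition of Battey and Linton, with a constant in place of a slowly varying function. For suitable $L$, Conditions 3 and 4 hold with $\alpha=\nu/2$ for the Student law with $\nu$ degrees of freedom and for the elliptic stable law of index $\nu<2$. They hold for every $\alpha$ for the normal and Laplace laws. We do not require $G$ to have a density.

With $\phi$ the standard normal density, define
$$g_k(x)=\int\sigma^{-k}\phi(x/\sigma)\,dG(\sigma),\qquad h_k(x)=|x|^kg_k(x),\qquad h(x)=h_1(x)=|x|f_1(x).$$
Each $g_k$ decreases on $(0,\infty)$, and $h\le1$. Let $r=r(y)=(y^T\Omega^{-1}y)^{1/2}$, and note that $|y_j|\le r$. Then $f(y)$ is a constant multiple of $g_p(r)$. The same holds for any $k$ coordinates, with $g_k$ and the corresponding submatrix. The function
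$$m=m(r)=r^pf(y)$$
is bounded and proportional to the density of $\ln r(Y)$ at $\ln r$. It measures the probability carried by radii of order $r$.

To see the role of Condition 2, suppose that $\rho=\Omega_{12}\neq0$. Given $Y_1=x$, the law of $Y_2$ has both its median and its mode at $\rho x$. Let $q=F^{-1}$, let $\gamma_{12}$ be the copula density of this pair, and let $\mu(u)=F(\rho q(u))$ be the median of $\gamma_{12}(u,\cdot)$. Then, for $u\neq1/2$,
$$q''(v)/q'(v)=\partial_v\ln\gamma_{12}(u,v)\qquad\text{at }v=\mu(u). \tag{2.2}$$
Hence the copula determines $q$ up to scale. This formula is unstable where $G$ has little mass, and the proof needs a second device to cross those ranges.

## 3 Estimation via finite mixtures

### 3.1 A distance between copulas

Put $\vartheta(u)=\sqrt u-\sqrt{1-u}$. A *box* is a product of intervals. For a closed box $B\subset[0,1]^p$, let $B^t$ be its enlargement by $t$ in each coordinate, measured on the $\vartheta$ scale. For laws $\Gamma,\Gamma'$ on $[0,1]^p$, let $d(\Gamma,\Gamma')$ be the infimum of those $t>0$ for which
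$$\sqrt{\Gamma(B)}\le\sqrt{\Gamma'(B^t)}+t\quad\text{and}\quad\sqrt{\Gamma'(B)}\le\sqrt{\Gamma(B^t)}+t$$
hold for every closed box $B$. This variant of the Prohorov distance satisfies the triangle inequality. The enlargement absorbs the sampling error in the ranks, and the square roots keep the distance sensitive to rare events.

### 3.2 Two-stage estimation

First let $\widehat\Omega_{jk}=\sin(\pi\widehat\tau_{jk}/2)$, where $\widehat\tau_{jk}$ is the sample Kendall tau. If this matrix is not positive definite, replace it by the identity.

Next let $\Gamma_n$ be the empirical law of the vectors of coordinatewise ranks divided by $n$. Let $\mathcal S$ be the countable set of finitely supported mixing laws with rational atoms and weights. Take the first $\widehat G$, in a fixed enumeration of $\mathcal S$, such that
$$d(\Gamma_n,\Gamma_{\widehat G,\widehat\Omega})\le\inf_{G'\in\mathcal S}d(\Gamma_n,\Gamma_{G',\widehat\Omega})+n^{-1/2}. \tag{3.1}$$
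Rescale $\widehat G$ to satisfy (2.1), which leaves its copula unchanged. Set $\widehat f=f_{\widehat G,\widehat\Omega}$, and let $\widehat\gamma$ be its copula density. Both are proper densities, and neither uses $\alpha$ or $L$.

## 4 Asymptotic properties

In this section $\beta$ and $n_0$ depend only on $(p,\alpha,L)$, and $n\ge n_0$. Put
$$\varepsilon_n=n^{-1/2}(\ln n)^\beta,\qquad \kappa=\frac12+\frac1{4\alpha},\qquad d_H(f,f')=\|\sqrt f-\sqrt{f'}\|_2 .$$

**Theorem 1.** *Let Conditions 1–3 hold. With probability at least $1-1/n$,*
$$\left|\frac{\widehat f(y)}{f(y)}-1\right|\le\varepsilon_n\left(m(r)^{-\kappa}+\frac1r\right) \tag{4.1}$$
*simultaneously at all $y\ne0$ for which the right side is at most one. In particular, for every compact $D$ with $0\notin D$,*
$$\sup_{y\in D}|\widehat f(y)-f(y)|=O_p(\varepsilon_n).$$

Integrating (4.1) leads to the main result.

**Theorem 2.** *Let suprema range over all $(G,\Omega,\Psi_1,\dots,\Psi_p)$ satisfying (2.1) and Conditions 1–4. Let infima range over all estimators based on the observed sample. Put $\alpha_*=\min\{1/2,\,2\alpha/(2\alpha+1)\}$. For some $c=c(p,\alpha,L)>0$,*
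$$c(n\ln n)^{-\frac{\alpha}{2\alpha+1}}\le\inf_{\check f}\sup\mathbb E\,d_H(\check f,f)\le\sup\mathbb E\,d_H(\widehat f,f)\le n^{-\frac{\alpha}{2\alpha+1}}(\ln n)^\beta,$$
$$c(n\ln n)^{-\alpha_*}\le\inf_{\check f}\sup\mathbb E\|\check f-f\|_1\le\sup\mathbb E\|\widehat f-f\|_1\le n^{-\alpha_*}(\ln n)^\beta .$$
*The lower bounds remain valid when $\Omega$ is known.*

The last theorem concerns the observed vector and does not need Condition 2.

**Theorem 3.** *Let Conditions 1, 3 and 4 hold. With probability at least $1-1/n$, both of the following statements are true.*

*(i) $\|\widehat\gamma-\gamma\|_1\le\varepsilon_n$.*

*(ii) Suppose that $X$ has density $v$, with marginal densities $v_j$ and distribution functions $V_j$. Let $\widehat v_j$ be any univariate densities, with distribution functions $\widehat V_j$, and set $\widehat v=\widehat\gamma(\widehat V_1,\dots,\widehat V_p)\prod_j\widehat v_j$. Then*
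$$\|\widehat v-v\|_1\le\sum_j\|\widehat v_j-v_j\|_1+(\ln n)^\beta\max_j\|\widehat V_j-V_j\|_\infty+\varepsilon_n .$$

### 4.1 Discussion of results

For directly observed $Y$, Battey and Linton state the local uniform rate $n^{-(1+3\alpha)/(4+8\alpha)}$. When some correlation is nonzero, Theorem 1 improves on this by a power of $n$ for every $\alpha$, although it uses only ranks.

The slower rates in Theorem 2 are caused by the unknown margins. For directly observed normal mixtures, nearly parametric rates are familiar (Ghosal and van der Vaart, 2001). Han et al. (2026) show that the entropy of univariate scale mixtures depends only polylogarithmically on the range of scales.

The obstruction here is as follows. Suppose that a fraction $\epsilon$ of the observations has scale $S\gg1$. Their coordinates rank beyond almost all others, whatever the value of $S$. Only the roughly $n\epsilon/S$ coordinates that fall among the ordinary observations reveal $S$. Condition 3 allows $\epsilon\asymp S^{-2\alpha}$, so a component of mass about $n^{-2\alpha/(2\alpha+1)}$ cannot be located. Theorem 2 shows that, up to logarithms, nothing harder can occur. Theorem 3 shows that this ambiguity does not harm estimation of the observable law.

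Several questions remain open. We have not optimised the logarithms or tracked the dependence on $p$. Theorem 1 and the upper bounds of Theorem 2 are not proved for $\Omega=I$, where (2.2) gives no information. Finally, (3.1) is a nonconvex batch problem and lacks the computational advantages of the on-line procedure of Battey and Linton.

## 5 Proofs

Constants $c,C$ depend only on $(p,\alpha,L)$, and $n$ is large. Put
$$\nu=2\alpha,\qquad \eta=C_0\sqrt{\ln n/n},\qquad \ell=\ln(1/\eta),$$
with $C_0$ a large constant. We write $a\preceq b$ for $a\le\ell^Cb$, and $a\approx_\delta b$ for $|a/b-1|\preceq\delta$. A quantity is *small* if it is at most $\ell^{-A}$ for a sufficiently large constant $A$. The exponents hidden in the conclusions of the lemmas do not depend on $A$.

### Proof of Theorem 1

**Control over the sampling error.** Suppose that two laws on $\mathbb R^p$ satisfy $|\sqrt{P(B)}-\sqrt{P'(B)}|\le t$ for all boxes. Their marginal distribution functions then differ by at most $2t$ on the $\vartheta$ scale. Hence their images under their own marginal distribution functions are within $d$-distance $2t$.

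This applies with $t$ equal to the Hellinger distance. It also applies to the empirical law $P_n$ of the latent sample, with $t=C\sqrt{\ln n/n}$. Indeed, by the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1), each of
$$\sup_B\frac{P(B)-P_n(B)}{\sqrt{P(B)}},\qquad \sup_B\frac{P_n(B)-P(B)}{\sqrt{P_n(B)}}$$
exceeds $t$ with probability at most $4(2n+1)^{2p}e^{-nt^2/4}$.

The identity $\Omega_{jk}=\sin(\pi\tau_{jk}/2)$ (Lindskog et al., 2003) and Hoeffding's (1963) inequality for bounded U-statistics give $\|\widehat\Omega-\Omega\|\le C\sqrt{\ln n/n}$ with probability at least $1-1/(2n)$. Mixing does not increase Hellinger distance, so on that event
$$d_H(f_{G',\widehat\Omega},f_{G',\Omega})\le C\|\widehat\Omega-\Omega\|\quad\text{for every }G'.$$
Mixtures over $\mathcal S$ are Hellinger dense among all scale mixtures. Therefore (3.1) and the triangle inequality give, with probability at least $1-1/n$,
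$$d(\Gamma,\Gamma_{\widehat G,\Omega})<\eta,\qquad\|\widehat\Omega-\Omega\|\le\eta,\qquad d_H(\widehat f,f_{\widehat G,\Omega})\le\eta. \tag{5.1}$$
The rest of the argument is deterministic on this event.

A star denotes an object belonging to $(\widehat G,\Omega)$. No tail condition is assumed for $\widehat G$. Let $T=(F^*)^{-1}\circ F$. This map is odd, increasing and smooth away from zero, and $T(1)=1$. Let $\widetilde P$ be the image of $P^*$ under $T^{-1}$, applied coordinatewise. It has margins $F$ and density
$$\widetilde f(y)=f^*(Ty_1,\dots,Ty_p)\prod_jT'(y_j).$$

For a box $B\subset\mathbb R^p$, obtain $B^+$ and $B^-$ by moving each finite endpoint outwards and inwards by $\eta$ on the $\vartheta\circ F$ scale. By (5.1),
$$\sqrt{P(B^-)}-\eta\le\sqrt{\widetilde P(B)}\le\sqrt{P(B^+)}+\eta, \tag{5.2}$$
and hence
$$|\widetilde P(B)-P(B)|\le P(B^+\setminus B^-)+2\eta\sqrt{P(B^+)}+\eta^2. \tag{5.3}$$
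Moving an endpoint $x$ in this way changes $F(x)$ by at most $2\eta(\sqrt{\bar F(|x|)}+\eta)$. In particular, the right side of (5.3) is always at most $C\eta$.

**Control over derivatives.** The first two lemmas hold without tail conditions.

**Lemma 1.** *For any mixing law, any $x>0$ and $1\le k\le p$, the following hold.*

*(a) $h_{k+j}(x)\le C\ell^{j/2}h_k(x)+\eta^6$ for $0\le j\le p+3$.*

*(b) There is $c_0>0$ such that, if $h_k(x)\ge\eta^5$ and $w\in\mathbb C$ satisfies $|w-1|\le c_0/\ell$, then*
$$|g_k(wx)/g_k(x)-1|\le C\ell|w-1|\le1/2.$$

*(c) Let $W(x)=\Pr(|Y_1|\le x\le Y_2)$. Then $W(x)\le Ch(x)$. If $h(x)\ge\eta^5$, then $\bar F(x)\ge W(x)\ge ch(x)/\ell$.*

*(d) The joint distribution function of any set of coordinates extends holomorphically to $\{|\mathrm{Im}\,w_j|<c|\mathrm{Re}\,w_j|\text{ for all }j\}$, where its modulus is at most $C$.*

*Proof.* Put $z=x/\sigma$, so that $h_k(x)=\int z^k\phi(z)\,dG$. Split the integral at $z^2=30\ell$. On the lower range, $z^j\le C\ell^{j/2}$ and $|\phi(wz)/\phi(z)-1|\le C\ell|w-1|$. On the upper range, $z^{k+j}\phi(z)\le\eta^6$ and $z^k|\phi(wz)-\phi(z)|\le\eta^6|w-1|$. This proves (a) and (b).

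For (c), we have
$$\Pr(|Z_1|\le z\le Z_2)\asymp z\phi(z)/(1+z^2).$$
The upper bound follows from the two marginal probabilities. For the lower bound, restrict $Z_2$ to $[z,z+1/(1+z)]$. This event has probability at least $c\phi(z)/(1+z)$, and on it the conditional probability of $|Z_1|\le z$ is at least $c\min(z,1)$. Integrating gives $W\le Ch$. Jensen's inequality under the law proportional to $z\phi(z)\,dG$ gives $W\ge ch/(1+h_3/h)$, and (a) completes the proof of (c).

For (d), write the normal distribution function by integrating each coordinate over $(-\infty,0]$ and then along the segment $[0,w_j]$. On these paths $\mathrm{Re}(u^T\Omega^{-1}u)\ge c\|u\|^2$, so the integral is bounded. The domain is invariant under positive scaling, so we may mix over $\sigma$. □

**Lemma 2.** *Let $k\le p$, and let $u$ be holomorphic with $|u|\le C$ on $\{w\in\mathbb C^k:\max_j|w_j|\le4\}$. Suppose that $|u|\le\theta$ on $[-1,1]^k$, where $\theta\ge\eta^2$. Then every derivative of $u$ at zero of order at most $p+1$ has modulus $\preceq\theta$.*

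*Proof.* Take the Taylor polynomial of degree $N=\lceil2\ell\rceil$ in each variable. By Cauchy's estimates it is within $C4^{-N}\le C\theta$ of $u$ on $[-1,1]^k$. Now apply, in each variable, Bernstein's inequality $|R^{(j)}(0)|\le C_jN^j\max_{[-1,1]}|R|$ for polynomials $R$ of degree $N$. □

For $x\neq0$ define
$$\lambda(x)=\frac{\eta(\sqrt{\bar F(|x|)}+\eta)}{h(x)},\qquad I_x=\{x':|x'/x-1|\le\ell^{-3}\}.$$
Call $x$ *regular* if $\lambda(x)\le\ell^{-5}$. A regular point has $h(x)\ge\eta^2$. By Lemma 1(b) and (c), both $h$ and $\bar F(|\cdot|)$ vary by bounded factors on $I_x$. Thus passing from $B$ to $B^\pm$ moves an endpoint in $I_x$ by at most $C\lambda(x)|x|$.

**Lemma 3.** *At a regular point $x$, we have $c/\ell\le xT'(x)/T(x)\le C\ell$. Moreover, $T$ extends holomorphically to $|w/x-1|\le c\ell^{-2}$, where $|T(w)/T(x)-1|\le c_0/\ell$.*

*Proof.* Take $x>0$. Apply (5.3) to $[-x,x]\times[x,\infty)\times\mathbb R^{p-2}$ to obtain
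$$|W^*(Tx)-W(x)|\le C\lambda(x)h(x)\le W(x)/2.$$
Lemma 1(c) gives first $h^*(Tx)\ge ch(x)/\ell\ge\eta^5$, and then $h^*(Tx)\le C\ell h(x)$. Since $xT'(x)/T(x)=h(x)/h^*(Tx)$, the first claim follows.

On the disc $|w/T(x)-1|\le c_0/\ell$, Lemma 1(b) gives $|f_1^*(w)/f_1^*(Tx)-1|\le1/2$. Hence $F^*$ is injective there. Its image contains a disc about $F(x)$ of radius $ch^*(Tx)/\ell\ge ch(x)\ell^{-2}$. Finally, $|F(w)-F(x)|\le2h(x)|w/x-1|$ for $|w/x-1|\le c_0/\ell$, which gives the extension. □

**Lemma 4.** *Consider any $k\le p$ coordinates, and use $f,\widetilde f$ for their marginal densities. Let $x_1,\dots,x_k$ be regular, and put $M=|x_1\cdots x_k|f(x)$.*

*(a) $|x_1\cdots x_k|\,|\widetilde f(x)-f(x)|\preceq\eta$.*

*(b) If $M\ge\eta^2$, then at $x$,*
$$|\widetilde f-f|+\sum_j|x_j\partial_j(\widetilde f-f)|\preceq f(x)\Big(\eta M^{-1/2}+\sum_j\lambda(x_j)\Big).$$

*(c) Let $k=2$ and $M\ge\eta^2$. Put $K(x_1,x_2)=\int_{-\infty}^{x_2}f(x_1,t)\,dt$, and define $\widetilde K$ likewise. Then*
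$$|x_1|\,|\widetilde K(x)-K(x)|\preceq\lambda(x_1)h(x_1)+\lambda(x_2)M.$$

*Proof.* Let $u(w)$ be the oriented integral of $\widetilde f-f$ from $x_j$ to $x_j(1+\ell^{-3}w_j)$ in each coordinate. It is a signed sum of values of distribution functions. By Lemmas 1(d) and 3, it is bounded and holomorphic on the polydisc of Lemma 2.

For $w\in[-1,1]^k$, (5.3) gives $|u|\le C\eta$, and Lemma 2 proves (a). If $M\ge\eta^2$, Lemma 1(b) shows that $f\le Cf(x)$ on the enlarged boxes. Therefore $P(B^+)\le CM$ and $P(B^+\setminus B^-)\le CM\sum_j\lambda(x_j)$. Now (5.3) and Lemma 2 prove (b).

For (c), vary only the first coordinate and take $(-\infty,x_2]$ as the second side. Moving its endpoint costs at most $CM\lambda(x_2)$. All other contributions to (5.3) are at most $C\eta(\sqrt{\bar F(|x_1|)}+\eta)=C\lambda(x_1)h(x_1)$. Apply Lemma 2 in one variable. □

**Control over the latent scale.** Condition 3 gives
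$$\bar F(x)+h(x)+m(x)\le Cx^{-\nu},\qquad x>0. \tag{5.4}$$
Since $f_1$ decreases on $(0,\infty)$, we have $\bar F(x)\le Rf_1(x)+CR^{-\nu}$ for every $R>0$. Optimising over $R$ gives $\bar F(x)\le Cf_1(x)^{\nu/(1+\nu)}$. By (2.1), this implies $f_1(1)\ge c$. Also $1-\nu/(2+2\nu)\le\kappa$. It follows that
$$\begin{aligned}\lambda(x)&\le C\eta h(x)^{-\kappa}&&\text{if }x\ge c\text{ and }\eta h(x)^{-\kappa}\le1,\\ \lambda(x)&\le C\eta/x&&\text{if }0<x\le1.\end{aligned} \tag{5.5}$$

Let $e(x)=-xf_1'(x)/f_1(x)=h_3(x)/h(x)$. The ratio $e(x)/x^2$ is nonincreasing, because $f_1$ is a log-convex function of $x^2$. The next lemma shows that $T$ is nearly linear below any point at which $e$ is not too small.

**Lemma 5.** *Let $b\ge1$ satisfy $e(b)\ge1/\ell$, and suppose that $\delta=\eta h(b)^{-\kappa}$ is small. There is $s>0$ such that $T(y)\approx_\zeta sy$ for every $y\in(0,b]$ for which*
$$\zeta=\delta+\lambda(y)+\eta\{yf_1(b)\}^{-1/2}$$
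*is small.*

*Proof.* Relabelling and reflecting coordinates preserves (5.1). We may therefore assume that $\rho=\Omega_{12}\in[1/L,1-1/L]$. In this proof, laws and densities refer to the first two coordinates. Put $a=\rho b/(9\sqrt L)$.

*Step 1: conditional medians.* For $x\in[\rho a/12,b]$ we have $h(x)\ge ch(b)$, so $\lambda(x)\le C\delta$ by (5.5). We also have $e(x)\ge c/\ell$. The Cauchy–Schwarz inequality and Lemma 1(a) then give
$$h_2(x)\ge h_3(x)^2/h_4(x)\ge\ell^{-4}h(x). \tag{5.6}$$
Let $x\in[a/6,b]$ and $y\in I_{\rho x}$. Since
$$r(x,y)^2=x^2+\frac{(y-\rho x)^2}{1-\rho^2},$$
Lemma 1(b) gives $M=xyf(x,y)\asymp h_2(x)$. Lemma 4 and (5.6) now yield, at $(x,y)$,
$$x|\widetilde K-K|\preceq\delta h_2(x),\qquad |\widetilde f-f|+y|\partial_y(\widetilde f-f)|\preceq\delta f. \tag{5.7}$$

By conditional symmetry under $P$ and $P^*$,
$$K(x,\rho x)=\tfrac12f_1(x)=\widetilde K(x,y_x),\qquad\text{where } y_x=T^{-1}(\rho T(x)).$$
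On $I_{\rho x}$ the derivative of $K(x,\cdot)$ is at least $ch_2(x)/x^2$. Since $\widetilde K(x,\cdot)$ is increasing, (5.7) forces $y_x\approx_\delta\rho x$. Lemma 3 then gives
$$T(\rho x)\approx_\delta\rho T(x),\qquad a/6\le x\le b. \tag{5.8}$$

*Step 2: conditional modes.* The derivative of $f^*(Tx,\cdot)$ vanishes at $\rho T(x)$. Hence
$$T''(y_x)/T'(y_x)=\partial_y\ln\widetilde f(x,y_x).$$
On the other hand,
$$\partial_y\ln f(x,y)=-\frac{h_4(r)}{r^2h_2(r)}\,\frac{y-\rho x}{1-\rho^2}.$$
By Lemma 1(a), Step 1 and (5.7), we obtain $y_x|T''(y_x)|/T'(y_x)\preceq\delta$.

As $x$ varies over $[a/6,b]$, the continuous function $y_x$ covers $J=[\rho a/3,\rho b/2]$. Integration shows that $T'\approx_\delta s$ on $J$ for some $s>0$. In particular, $T(a)-T(\rho a)\approx_\delta s(1-\rho)a$. Together with (5.8), this gives $T(a)\approx_\delta sa$, and hence $T(x)\approx_\delta sx$ on $J$. A bounded number of applications of (5.8) extends this to
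$$T(x)\approx_\delta sx,\qquad \rho a/3\le x\le b. \tag{5.9}$$

For $x\in[a/3,\rho b/2]$, both $x$ and $\rho x$ lie in $J$. So (5.7) at $(x,\rho x)$ says that $s^2g_2^*(r_x)\approx_\delta g_2(x)$, where $r_x=r(Tx,T(\rho x))\approx_\delta sx$. By continuity of $r_x$ and Lemma 1(b),
$$s^2g_2^*(sr)\approx_\delta g_2(r),\qquad a/2\le r\le\rho b/3=3\sqrt La. \tag{5.10}$$

*Step 3: thin boxes.* It remains to treat $y\le\rho a/2$. For $0<t\le\rho a$, put
$$B_t=[-t,t]\times[a,2a],\qquad N(t)=P(B_t).$$
These boxes, and small perturbations of them, lie in the annulus of (5.10). By (5.6),
$$N(t)\ge ctb\,g_2(b)\succeq tf_1(b).$$
For $u\ge a$, the function $f(\cdot,u)$ increases up to $\rho a$. Therefore
$$N(t)\le2t\int_a^{2a}f(t,u)\,du\le2tN'(t). \tag{5.11}$$

Moving the endpoints of $B_t$ by a small relative amount $\theta$ changes its $P$-probability by a relative amount $\preceq\theta$. To see this, use the affine change of variables between the two boxes and Lemma 1(b). Thus (5.3) gives
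$$P^*\big([-Ty,Ty]\times[T(a),T(2a)]\big)=\widetilde P(B_y)\approx_\zeta N(y).$$
Similarly, (5.9) and (5.10) give, for all $t\le\rho a$,
$$P^*\big([-st,st]\times[T(a),T(2a)]\big)\approx_\delta N(t).$$
Take $t_\pm=y(1\pm\ell^C\zeta)$ with $C$ large. By (5.11), the probabilities in the last display at $t_-$ and $t_+$ strictly bracket $\widetilde P(B_y)$. Hence $st_-\le T(y)\le st_+$. □

**Lemma 6.** *Put $\zeta(y)=\eta h(y)^{-\kappa}$ for $y\ge1$, and $\zeta(y)=\eta/y$ for $0<y<1$. If $\zeta(y)$ is small, then $\lambda(y)\le C\zeta(y)$ and $T(y)\approx_{\zeta(y)}y$.*

*Proof.* The first claim is (5.5). Let $y\ge1$ and define
$$b=\inf\{x\ge y:e(x)\ge1/\ell\}.$$
This is finite because $f_1$ is integrable. On $[y,b)$ we have $e<1/\ell$, so
$$h(b)\ge h(y)\ge\eta^2,\qquad f_1(b)\ge(b/y)^{-1/\ell}f_1(y).$$
By (5.4), $b\le Ch(b)^{-1/\nu}\le\eta^{-C}$. Hence $f_1(b)\ge cf_1(y)$, and Lemma 5 gives $T(y)\approx_{\zeta(y)}sy$.

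Now apply Lemma 5, with the same $b$ and $s$, at the point $1$. Here $\lambda(1)\le C\eta$, and
$$\eta f_1(b)^{-1/2}=\eta\{b/h(b)\}^{1/2}\le C\eta h(b)^{-1/2-1/(2\nu)}\le C\zeta(y).$$
This inequality is the source of the exponent $\kappa$. Since $T(1)=1$, we get $s\approx_{\zeta(y)}1$.

For $y<1$, use the point $b$ constructed for $1$. Then $\delta\le C\eta$ and $f_1(b)\ge c$, and the same two applications prove the claim. □

**Control over the density.** Fix $r>0$ for which $\zeta=\eta(m(r)^{-\kappa}+1/r)$ is small. Choose $t$ so that $(t,\dots,t)$ has radius $r$. Then $cr\le t\le r$. By Lemma 1(a),
$$h(t)\ge ch(r)\succeq m(r). \tag{5.12}$$
By Lemmas 1(b) and 6, we have $\lambda(x)\preceq\zeta$ and $T(x)\approx_\zeta x$ whenever $|x/t-1|\le\ell^{-2}$.

Let $B\subset I_t^p$ be a box. We have $P^*(B)=\widetilde P(T^{-1}B)$, and the endpoints of $(T^{-1}B)^\pm$ differ from those of $B$ by $\preceq\zeta t$. By (5.3) and Lemma 1(b),
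$$|P^*(B)-P(B)|\preceq m\zeta+\eta\sqrt m+\eta^2\preceq m\zeta.$$
Apply Lemmas 1(d) and 2 to the oriented integral of $f^*-f$, as in Lemma 4. This gives
$$f^*\approx_\zeta f \tag{5.13}$$
at $(t,\dots,t)$. Both densities depend only on the radius, so (5.13) holds at every point of radius $r$.

Finally, replacing $\Omega$ by $\widehat\Omega$ changes the radius and the determinant by factors $1+O(\eta)$. By Lemma 1(b) applied to $\widehat G$, it changes the density by a factor $1+O(\ell\eta)$. Taking $\beta$ large proves (4.1). On $D$, both $m$ and $r$ are bounded below and $f$ is bounded above, which proves the last assertion. □

### Proof of Theorem 2

The losses are bounded, so for the upper bounds we may work on the event (5.1) and replace $\widehat f$ by $f^*$.

**Control over the bulk.** Since $p\ge2$, Condition 4 gives
$$m(r)\le C\,\mathbb E\min(r^2Q,1)\le Cr^2\{1+\ln(1/r)\},\qquad r\le1. \tag{5.14}$$
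Let $m_0=\ell^A\eta^{1/\kappa}$ with $A$ large, and let $E=\{y:m(r)\ge m_0\}$. By (5.4) and (5.14), $|\ln r|\le C\ell$ on $E$, and $P(E^c)\le C\ell m_0$. On $E$ we also have $1/r\preceq m^{-\kappa}$, by (5.14). Therefore (5.13) gives
$$|f^*/f-1|\le(m_0/m)^\kappa\quad\text{on }E.$$
The density of $\ln r$ is proportional to $m$, and $2\kappa>1$. Consequently
$$\int_E|f^*-f|\le C\ell(m_0+m_0^\kappa),\qquad\int_E(\sqrt{f^*}-\sqrt f)^2\le C\ell m_0 .$$
Since $\|f^*-f\|_1=2\int(f-f^*)_+$, we obtain $\|f^*-f\|_1\preceq\eta+\eta^{1/\kappa}$. This is the $L_1$ bound, because $1/(2\kappa)=2\alpha/(2\alpha+1)$. The Hellinger bound will follow from
$$P^*(E^c)\preceq m_0. \tag{5.15}$$

**Control over the remainder.** The radii outside $E$ form intervals $(R_1,R_2)$. The first has $R_1=0$ and the last has $R_2=\infty$. At every other endpoint $m=m_0$, and so $m^*\le2m_0$.

Suppose first that $\ln(R_2/R_1)\le\ell^{-2}$. Monotonicity of $g_p^*$ gives $m^*\le Cm_0$ on the interval. Such intervals therefore contribute at most $C\ell m_0$ in total.

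There are at most $C\ell^3$ other intervals; fix one. For each of its endpoints $R\in(0,\infty)$, mark on every coordinate axis the points
$$kR\ell^{-3},\qquad k\in\mathbb Z,\quad 1\le|k|\le\ell^3+2.$$
These points divide $\mathbb R^p$ into at most $\ell^C$ boxes. At each marked point $x$, (5.12), Lemma 1(b) and monotonicity of $f_1$ give $h(x)\succeq m_0$. By (5.14), also $1/|x|\preceq m_0^{-\kappa}$. The exponents here do not depend on $A$. Thus, for $A$ large, Lemma 6 shows that passing from a grid box $B$ to $(T^{-1}B)^+$ moves each finite endpoint by a relative amount at most $\ell^{-4}$.

Let $y\in B$ and $y'\in(T^{-1}B)^+$. If either point has radius at most $R$, then all its coordinates have modulus at most $R$. In that case $\|y-y'\|\le CR\ell^{-3}$. Hence, if $B$ meets $\{R_1<r<R_2\}$,
$$(T^{-1}B)^+\subset\{R_1(1-\ell^{-2})\le r\le R_2(1+\ell^{-2})\}.$$
By Lemma 1(b), the set on the right has $P$-probability at most $P(E^c)+Cm_0$. Now (5.2) gives $P^*(B)\le C\ell m_0+2\eta^2$. Summing over the boxes and the intervals proves (5.15).

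**Lower bounds.** Fix any admissible $\Omega$. Put
$$S=(n\ln n)^{1/(1+\nu)},\qquad\epsilon=(4S)^{-\nu},\qquad a=2\sqrt{\ln n}.$$
For $k=1,2$, let $Y^{(k)}$ equal $Z$ with probability $1-\epsilon$ and $kSZ$ with probability $\epsilon$. Couple the two vectors by using the same $Z$ and the same component label.

Let $f^{(k)}$ be the density of $Y^{(k)}$ divided by its marginal upper quartile. That quartile tends to $z_0=\Phi^{-1}(3/4)$, where $\Phi$ is the standard normal distribution function. After this normalisation the smaller scale lies in $[1,2]$ and the larger is at most $4S$. So Conditions 3 and 4 hold. Under $f^{(k)}$, the event $\{|y_1|>S\}$ has probability $\{2\Phi(-z_0/k)+o(1)\}\epsilon$. Hence
$$\|f^{(1)}-f^{(2)}\|_1\ge c\epsilon,\qquad d_H(f^{(1)},f^{(2)})\ge c\sqrt\epsilon .$$

Let $\Psi$ be the odd continuous function equal to $y$ on $[0,a]$, equal to $y/2$ on $[4a,\infty)$, and linear in between. It is strictly increasing. In the first model we observe $Y^{(1)}$. In the second we observe $\Psi$ applied to each coordinate of $Y^{(2)}$. The quartile factors are absorbed into the marginal transformations.

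The coupled samples coincide unless some ordinary coordinate has $|Z_j|>a$, or some coordinate from the rare component has $|Z_j|<2a/S$. The probability of this is at most
$$np\{2\Phi(-a)+2\epsilon a/S\}\longrightarrow0.$$
When the samples coincide, any estimator errs by at least half the separation in one of the two models. This gives the lower bounds $c\sqrt\epsilon$ and $c\epsilon$, where $\epsilon\asymp(n\ln n)^{-2\alpha/(2\alpha+1)}$.

It remains to prove the $L_1$ lower bound $cn^{-1/2}$. Mix the scales $1$ and $1.1$ with weights $1-t$ and $t$, and normalise by (2.1). The resulting scales lie in $[1,2]$, so Conditions 3 and 4 hold. The density is differentiable in $t$ as an element of $L_1$. Its derivative at $t=1/2$ is nonzero, because two distinct normal densities and their scale derivatives are linearly independent. Thus $t=1/2$ and $t=1/2+cn^{-1/2}$ give densities at $L_1$ distance of order $n^{-1/2}$. Their Hellinger distance is at most $Ccn^{-1/2}$. For $c$ small, Le Cam's two-point argument completes the proof. □

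### Proof of Theorem 3

Neither (5.1) nor Lemmas 1–4 used Condition 2. Condition 4 implies $\mathbb EQ^{1/2}\le C$, so by (5.4) we have $h(x)\le C\min(|x|,|x|^{-\nu})$. Therefore, for $t\ge\eta$,
$$\int_{\{h\ge t\}}\frac{dx}{|x|}\le C\ell,\qquad\Pr\{h(Y_1)<t\}\le C\ell t. \tag{5.16}$$
Every point of $U=\{h\ge2\ell^5\eta\}$ is regular. Lemma 4(a) and (5.16) give
$$\|\gamma^*-\gamma\|_1=\|\widetilde f-f\|_1\le2\int_{U^p}|\widetilde f-f|+2p\Pr(Y_1\notin U)\preceq\eta .$$
The densities $\widehat f$ and $f^*$ have the same margins, so $\|\widehat\gamma-\gamma^*\|_1\le2\eta$ by (5.1). This proves (i).

For (ii), replacing $\widehat\gamma$ by $\gamma$ in $\widehat v$ costs $\|\widehat\gamma-\gamma\|_1$. We then replace the margins one at a time. Put $\theta=\eta+\max_j\|\widehat V_j-V_j\|_\infty$. Replacing the first margin costs at most
$$\|\widehat v_1-v_1\|_1+\int_0^1\sup_{|u'-u|\le\theta}\|\gamma(u',\cdot)-\gamma(u,\cdot)\|_1\,du, \tag{5.17}$$
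and the other margins are treated identically.

The norm inside the integral is the $L_1$ distance between two conditional densities of $(Y_2,\dots,Y_p)$ given $Y_1$. When $h(x)\ge\eta$, differentiation under the mixture and Lemma 1(a) give
$$\left\|\partial_x\frac{f(x,\cdot)}{f_1(x)}\right\|_1\le\frac{2\|\partial_xf(x,\cdot)\|_1}{f_1(x)}\le\frac{C\{h_2(x)+h_3(x)\}}{|x|h(x)}\le\frac{C\ell}{|x|}.$$
Let $u=F(x)$ with $h(x)\ge\ell^2\theta$. Lemma 1(b) gives $|F^{-1}(u')/x-1|\le2\theta/h(x)$, so the integrand in (5.17) is at most $C\ell\theta/h(x)$. Elsewhere it is at most $2$. Since $du=h(x)\,dx/|x|$, (5.16) bounds the integral by $C\ell^3\theta$. This proves (ii). □

## References

Battey, H. and Linton, O. (2013). Nonparametric estimation of multivariate elliptic densities via finite mixture sieves. cemmap working paper CWP41/13.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* **9** 323–375.

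Derumigny, A. and Fermanian, J.-D. (2022). Identifiability and estimation of meta-elliptical copula generators. *J. Multivariate Anal.* **190** 104962.

Fang, H.-B., Fang, K.-T. and Kotz, S. (2002). The meta-elliptical distributions with given marginals. *J. Multivariate Anal.* **82** 1–16.

Genest, C., Ghoudi, K. and Rivest, L.-P. (1995). A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika* **82** 543–552.

Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29** 1233–1263.

Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.

Hinkley, D. V. (1975). On power transformations to symmetry. *Biometrika* **62** 101–111.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

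Horowitz, J. L. (1996). Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica* **64** 103–137.

Kano, Y. (1994). Consistency property of elliptical probability density functions. *J. Multivariate Anal.* **51** 139–147.

Liebscher, E. (2005). A semiparametric density estimator based on elliptical distributions. *J. Multivariate Anal.* **92** 205–225.

Lindskog, F., McNeil, A. and Schmock, U. (2003). Kendall's tau for elliptical distributions. In *Credit Risk: Measurement, Evaluation and Management*, 149–156.

Stute, W. and Werner, U. (1991). Nonparametric estimation of elliptically contoured densities. In *Nonparametric Functional Estimation and Related Topics*. Kluwer, Dordrecht, 173–190.

Wegkamp, M. and Zhao, Y. (2016). Adaptive estimation of the copula correlation matrix for semiparametric elliptical copulas. *Bernoulli* **22** 1184–1226.

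Wolfowitz, J. (1957). The minimum distance method. *Ann. Math. Statist.* **28** 75–88.

Xu, M. and Samworth, R. J. (2021). High-dimensional nonparametric density estimation via symmetry and shape constraints. *Ann. Statist.* **49** 650–672.
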